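# The Limits of Conservative Linear Envelopes for Hamilton-Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpless, Chow and Herbert bound the value of a nonlinear reachability game by that of a linear game in which an adversary controls the linearization error. We ask how far this method can be improved. We allow any locally Lipschitz lift to any finite dimension, any time-varying linear model, any convex lifted cost, and any state-independent convex bound on the additive error that holds along all trajectories from the given initial state.

For Reach games we prove a barrier that does not depend on the lifted dimension. If such an envelope certifies an $n$-dimensional system, then every continuous $n$-sphere of disturbances contains an antipodal pair that one open-loop control steers to the same point of the target. Consequently, for a Dubins car with unit speed, unit steering bound and steering disturbance at most $\gamma\in(0,\frac12]$, no envelope certifies a target farther away than $8/\gamma$, whatever the horizon. With $k$ auxiliary memory states, the certifiable range lies between $(1-\pi\gamma/2)(k+1)/\gamma$ and $2(k+4)/\gamma$.

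For input-affine systems with polytopic controls we also find the exact limits of the method. In Reach games with unlimited memory, the limit is the value over Lipschitz sampled policies. In Avoid games, it is the open-loop value if the Hopf formula is used, and the value of a blind, randomizing controller if the linear game is solved exactly. The envelopes that approach these limits use time-dependent lifts built from value functions, so they establish sharpness and are not algorithms.

## I. Introduction

A verification method for a nonlinear system should be sound, and it should also certify a fair share of what is true. For the methods considered here, soundness is a theorem, while the second property has mostly been assessed by experiment.

*Hamilton-Jacobi reachability* (HJR) decides whether a controller can reach or avoid a target under every bounded disturbance by solving a differential game [2]. Grid methods for this game are confined to a few dimensions. For linear dynamics and convex costs, the *Hopf formula* replaces the grid by a finite-dimensional optimization at each state [3].

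Sharpless, Chow and Herbert [1] carried this advantage over to nonlinear systems. They bound the error of a linear model on a tube of feasible trajectories and give an input of that size to the adversary. The resulting *linear envelope* is conservative. They tighten it with time-varying bounds, forward tubes, ensembles of models and partitions of the target, and they name lifted spaces as the next step. Lifted envelopes appear in [4], and the closely related *Koopman over-approximations* are developed in [5], [6]. One may hope that a sufficiently rich lift makes the conservatism as small as desired.

The closest negative results we know concern *exact* linear embeddings, which exist only under restrictive structural conditions [7], [8], [9]. They show that the error usually cannot vanish, but this does not imply any loss of value. Indeed, by Thm. 3 below, lifted envelopes approximate the Reach value arbitrarily well for every disturbance-free system in our class, whether or not it has an embedding. A lower bound has to use the game.

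In this work, we prove such a bound for all lifts at once. The idea is to run two copies of the system under different disturbances and to give both the average of the two controls that the linear game recommends. By linearity and convexity, the midpoint of the two lifted states ends in the lifted target. The Borsuk-Ulam theorem then selects the disturbances so that both copies end at the same physical state, which must therefore lie in the true target. Only the physical states have to be matched, so the lifted dimension plays no role.

Several ingredients are classical. Borsuk-Ulam gives lower bounds for nonlinear widths in [11], and our sphere of disturbances follows the proof of the Hobby-Rice theorem in [12]. Lemma 2 is a form of Pontryagin's alternating construction [13], and the auxiliary linear trajectories resemble the guides of [14]. The upper bound in Thm. 4(b) is a version of the stochastic program maximin [15]. Games with a blind player are studied in [16].

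Our contributions are as follows.

1. We prove an antipodal barrier for Reach envelopes of any lifted dimension (Thm. 2).
2. We determine the best Reach value obtainable when auxiliary memory states may be added (Thm. 3).
3. We determine the best Avoid value obtainable, both with the Hopf formula and with an exact solver (Thm. 4).
4. For a Dubins car, we find the optimal conservatism up to absolute constants for every horizon, memory size and disturbance bound $\gamma\le\frac12$ (Thm. 5). In particular, no lift improves the cubic short-time order of the Taylor envelope of [1] on this example.

## II. Preliminaries

We consider systems

$$\dot\xi=f(\xi,u,d,\tau)=f_0(\xi,\tau)+G_1(\xi,\tau)u+G_2(\xi,\tau)d,\qquad \xi(0)=x_0\in\mathbb R^n, \tag{1}$$

on $[0,T]$. The coefficients are Lipschitz in $\xi$, uniformly in $\tau$, and piecewise continuous in $\tau$. The control set $\mathcal U$ is a polytope, and the disturbance set $\mathcal D$ is compact and convex. Only our constructions use the polytope assumption. The impossibility results hold for any compact convex $\mathcal U$.

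Let $\mathbb U$ and $\mathbb D$ be the sets of measurable input signals, identified up to null sets, and write $\xi(\tau;u,d)$ for the trajectory. We fix $x_0$ and $T$ and omit them from the notation. We use two standard consequences of the Gronwall and Arzelà-Ascoli theorems.

- **(G1)** Trajectories are Lipschitz in the initial time, the initial state and the inputs, on bounded sets of initial states. Inputs are measured in the $L^1$ norm $\|\cdot\|_1$.
- **(G2)** The sets $\mathbb U$ and $\mathbb D$ are compact in the weak topology of $L^2$, which on these sets is the topology of uniform convergence of primitives. The map $(u,d)\mapsto\xi(T;u,d)$ is uniformly continuous in this topology.

**Running Example** (Dubins car). The state consists of a position $P=(P_1,P_2)$ and a heading $\theta\in\mathbb R$, all initially zero, with

$$\dot P=(\cos\theta,\sin\theta),\qquad \dot\theta=u+d,\qquad |u|\le1,\quad |d|\le\gamma, \tag{2}$$

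where $0<\gamma\le\frac12$. The disturbance is matched and weaker than the control, so feedback can hold the heading arbitrarily close to zero.

### A. Hamilton-Jacobi Reachability Problem

Let $J:\mathbb R^n\to\mathbb R$ be a locally Lipschitz cost with target $\{J\le0\}$. A strategy $\mathfrak d:\mathbb U\to\mathbb D$ is *non-anticipative* if $u=u'$ on $[0,\tau]$ implies $\mathfrak d[u]=\mathfrak d[u']$ on $[0,\tau]$. The *Reach* and *Avoid* values are

$$V=\sup_{\mathfrak d}\inf_u J(\xi(T;u,\mathfrak d[u])),\qquad V^-=\inf_{\mathfrak d}\sup_u J(\xi(T;u,\mathfrak d[u])),$$

where $\mathfrak d$ ranges over non-anticipative strategies. The controller wins if $V<0$ or $V^->0$, respectively.

### B. Lifted Envelopes and the Hopf Formula

**Definition 1.** A *linear envelope* $L$ consists of

- a locally Lipschitz lift $\Psi:[0,T]\times\mathbb R^n\to\mathbb R^N$,
- piecewise continuous matrices $A(\tau)$ and $B(\tau)$,
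- nonempty compact convex sets $\mathcal E(\tau)\subset\mathbb R^N$, piecewise continuous in the Hausdorff metric $d_H$, and
- a convex function $\hat J:\mathbb R^N\to\mathbb R$,

such that, for every $(u,d)\in\mathbb U\times\mathbb D$, the curve $z(\tau)=\Psi(\tau,\xi(\tau;u,d))$ solves

$$\dot z=A(\tau)z+B(\tau)u+\varepsilon,\qquad \varepsilon(\tau)\in\mathcal E(\tau)\ \text{a.e.},\qquad z(0)=z_0\triangleq\Psi(0,x_0). \tag{3}$$

It is a *Reach envelope* if $\hat J(\Psi(T,y))\ge J(y)$ at every endpoint $y=\xi(T;u,d)$. It is an *Avoid envelope* if the reverse inequality holds.

Affine terms and the modeled effect of $d$ are included in $\mathcal E$, since the disturbance and the error belong to the same player. The envelopes of [1] have $\Psi(\tau,x)=x$; see Remark 1.

Let $\mathbb E$ be the set of measurable selections of $\mathcal E$. Define $V_L$ and $V_L^-$ as in Sec. II-A, using the dynamics (3), the cost $\hat J$ and non-anticipative strategies $\mathfrak e:\mathbb U\to\mathbb E$. Every $\mathfrak d$ induces such an $\mathfrak e$ through the residual in (3). As in [1, Thm. 3], this gives $V\le V_L$ for Reach envelopes and $V_L^-\le V^-$ for Avoid envelopes.

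Let $\dot\Phi=-\Phi A$ and $\Phi(T)=I$. Replacing $(\Psi,A,B,\mathcal E)$ by $(\Phi\Psi,0,\Phi B,\Phi\mathcal E)$ preserves both values, so we assume $A=0$ whenever an envelope is given. The Hopf values are then

$$\phi_L=\sup_p\Big\{p\cdot z_0-\hat J^\star(p)+\int_0^T\big[\min_{u\in\mathcal U}p\cdot Bu+\max_{\varepsilon\in\mathcal E}p\cdot\varepsilon\big]d\tau\Big\}$$

for Reach, and $\phi_L^-$, with $\min$ and $\max$ exchanged, for Avoid. Here $\hat J^\star$ is the convex conjugate. For compact convex $Q$, Fenchel duality gives

$$\min_{q\in Q}\hat J(z+q)=\sup_p\big\{p\cdot z-\hat J^\star(p)+\min_{q\in Q}p\cdot q\big\}.$$

Hence

$$\phi_L=\max_{\varepsilon\in\mathbb E}\min_{u\in\mathbb U}\hat J(z(T))\le V_L,\qquad \phi_L^-=\max_{u\in\mathbb U}\min_{\varepsilon\in\mathbb E}\hat J(z(T))\le V_L^-. \tag{4}$$

The Avoid Hopf value is therefore always safe. The Reach guarantee of [1] requires $\phi_L=V_L$, so lower bounds on $V_L$ apply to it.

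A lift depends only on the current time and state. We also consider a stronger kind of augmentation.

**Definition 2.** An envelope *with $k$ memory states* is an envelope of (1) extended by $\dot w=g(\xi,w,u,d,\tau)$, $w(0)=0\in\mathbb R^k$, where $g$ satisfies the same assumptions as $f$. The cost $J$ is unchanged. Let $V_k$ be the infimum of $V_L$ over all such extensions and all their Reach envelopes.

Thus $V_0\ge V_1\ge\dots\ge V$, and $V_0$ is the best value obtainable by lifting alone.

### C. Two Tools

Let $\mathbb S^n=\{s\in\mathbb R^{n+1}:\sum_i|s_i|=1\}$.

**Theorem 1** (Borsuk-Ulam [10]). *Every continuous map $F:\mathbb S^n\to\mathbb R^n$ with $F(-s)=-F(s)$ has a zero.*

**Lemma 1** (Vertex controls).

*(a) There are a constant $C_0$ and, for each vertex $v$ of $\mathcal U$, an affine function $\pi_v$ such that $|u-v|\le\pi_v(u)\le C_0|u-v|$ on $\mathcal U$.*

*(b) For each partition of $[0,T]$ there is an $L^1$-Lipschitz map $\Gamma:\mathbb U\to\mathbb U$ whose values are piecewise constant and vertex-valued. On each cell, $\Gamma u$ depends only on $u$ on that cell. As the mesh tends to zero, $\xi(T;\Gamma u,d)-\xi(T;u,d)\to0$ uniformly in $(u,d)$.*

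*Proof.* The cone generated by $\mathcal U-v$ is closed and pointed, so some linear functional dominates the norm on it. This gives (a).

For (b), triangulate $\mathcal U$ using its vertices to obtain Lipschitz barycentric coordinates. On each cell, let $\Gamma u$ visit the vertices in a fixed order, for times proportional to the coordinates of the mean of $u$ on that cell. The switching times are Lipschitz in $u$. Cell integrals are preserved, so (G2) gives the limit. ∎

## III. Limits of Reach Envelopes

### A. The Antipodal Barrier

Our main result is the following necessary condition for a Reach certificate.

**Theorem 2.** *Let $L$ be a Reach envelope of an $n$-dimensional system, with any lifted dimension $N$, and let $c>V_L$. Let $s\mapsto d_s$ be an $L^1$-continuous map from $\mathbb S^n$ to $\mathbb D$. Then there are $s\in\mathbb S^n$, $u\in\mathbb U$ and $y\in\mathbb R^n$ such that*

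$$\xi(T;u,d_s)=\xi(T;u,d_{-s})=y\qquad\text{and}\qquad J(y)<c. \tag{5}$$

*For an envelope with $k$ memory states, the same holds with $\mathbb S^{n+k}$ in place of $\mathbb S^n$.*

In the true game, feedback may answer $d_s$ and $d_{-s}$ with different controls. Condition (5) requires a single control to succeed against both. To prove it, we first extract a continuous feedback from the linear game.

**Lemma 2.** *Let $c>V_L$. There are an integer $m$, with cells $I_j=[t_j,t_{j+1}]$ and $t_j=jT/m$, and locally Lipschitz maps $\kappa_j$ from $\mathbb R^N$ to the control signals on $I_j$, with the following property. Put $Q_j=\{\int_{I_j}\varepsilon:\varepsilon\in\mathbb E\}$. Then every sequence*

$$\hat z_0=z_0,\qquad \hat z_{j+1}=\hat z_j+\int_{I_j}B\,\kappa_j(\hat z_j)\,d\tau+q_j,\qquad q_j\in Q_j, \tag{6}$$

*satisfies $\hat J(\hat z_m)<c$.*

*Proof.* For a given $m$, set $h=T/m$ and $W_m=\hat J$, and define

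$$R_j(z,u)=\max_{q\in Q_j}W_{j+1}\Big(z+\int_{I_j}Bu+q\Big),\qquad W_j(z)=\min_u R_j(z,u).$$

By backward induction, $R_j$ is jointly convex and $W_j$ is finite and convex. Both are therefore continuous in $z$.

We first compare $W_0(z_0)$ with $V_L$. Given $u\in\mathbb U$, let $y_0=z_0$ and $y_{j+1}=y_j+\int_{I_j}Bu+q_j$, where $q_j$ is a maximizer in $R_j(y_j,u)$ chosen by a fixed rule. Then $W_{j+1}(y_{j+1})\ge W_j(y_j)$, so $\hat J(y_m)\ge W_0(z_0)$.

Let the error player use a fixed signal on $I_0$. On $I_{j+1}$, let it use a signal, again chosen by a fixed rule, whose integral is the point of $Q_{j+1}$ nearest to $q_j$. This strategy is non-anticipative because $q_j$ depends only on $u$ on $[0,t_{j+1}]$. Its endpoint differs from $y_m$ by at most

$$2h\sup_\tau\max_{\varepsilon\in\mathcal E(\tau)}|\varepsilon|+\int_0^{T-h}d_H\big(\mathcal E(\tau),\mathcal E(\tau+h)\big)\,d\tau,$$

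which tends to zero as $m\to\infty$. Since $\hat J$ is Lipschitz on bounded sets, $W_0(z_0)\le V_L+o(1)$. Fix $m$ and $\eta>0$ with $W_0(z_0)+m\eta<c$.

Every point of $\mathbb R^N$ has a neighborhood on which a single control $u$ satisfies $R_j(z,u)<W_j(z)+\eta$. Let $\kappa_j$ combine these controls by a smooth, locally finite partition of unity. Convexity in $u$ gives $R_j(z,\kappa_j(z))<W_j(z)+\eta$ for all $z$. Along (6) we thus have $W_{j+1}(\hat z_{j+1})<W_j(\hat z_j)+\eta$, and summing proves the claim. ∎

*Proof of Theorem 2.* Take the maps $\kappa_j$ of Lemma 2 and fix $s$. We construct one control $u_s$, two true trajectories $\xi^\pm$, and two sequences $\hat z_j^\pm$ starting at $z_0$. Given $\hat z_j^\pm$, define

$$u_s=\tfrac12\big(\kappa_j(\hat z_j^+)+\kappa_j(\hat z_j^-)\big)\quad\text{on } I_j.$$

This control is admissible because $\mathcal U$ is convex. Continue $\xi^\pm$ across $I_j$ with the inputs $(u_s,d_{\pm s})$, and write $z_j^\pm=\Psi(t_j,\xi^\pm(t_j))$. By Definition 1,

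$$q_j^\pm\triangleq z_{j+1}^\pm-z_j^\pm-\int_{I_j}Bu_s\in Q_j.$$

Define $\hat z_{j+1}^\pm$ from $\hat z_j^\pm$ by (6), using $q_j^\pm$.

Lemma 2 gives $\hat J(\hat z_m^\pm)<c$. Across $I_j$, both $\hat z^++\hat z^-$ and $z^++z^-$ increase by $2\int_{I_j}Bu_s+q_j^++q_j^-$. The two sums agree initially, so they agree at $j=m$. By convexity,

$$\hat J\Big(\frac{z_m^++z_m^-}{2}\Big)=\hat J\Big(\frac{\hat z_m^++\hat z_m^-}{2}\Big)<c\qquad\text{for every } s. \tag{7}$$

By induction on $j$, using (G1) and the continuity of $\Psi$ and $\kappa_j$, the whole construction is continuous in $s$. Replacing $s$ by $-s$ exchanges the labels $\pm$ and leaves $u_s$ unchanged. Hence $s\mapsto\xi^+(T)-\xi^-(T)$ is a continuous odd map from $\mathbb S^n$ to $\mathbb R^n$, and it has a zero by Thm. 1.

At this zero, let $y$ be the common endpoint. Then $z_m^+=z_m^-=\Psi(T,y)$, and (7) gives $J(y)\le\hat J(\Psi(T,y))<c$. For memory states, apply the result to the extended system. ∎

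**Remark 1** (The envelopes of [1]). Errors bounded on the forward tube satisfy Definition 1 directly. In [1], the error of a linear model $\ell$ may instead be bounded only on the backward feasible tube of the target. In that case put $\tilde f=\ell+\Pi_\tau(f-\ell)$, where $\Pi_\tau$ is the Euclidean projection onto the error ball. The same linear game is an envelope of $\tilde f$ in the sense of Definition 1.

The system $\tilde f$ need not be input-affine, but it satisfies (G1), which is all that the proof above uses. It agrees with $f$ on the tube. By backward uniqueness, $f$ and $\tilde f$ therefore have the same trajectories into the target. So Thm. 2 with $c=0$ holds for these envelopes too.

An ensemble or a target partition certifies a state only if one of its members does, so both are covered. The disturbance-only variant in [1] bounds the error on a set that controlled trajectories into the target may leave, and it is not covered.

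### B. Envelopes with Memory

Thm. 2 depends on $k$ although it does not depend on $N$. We now show what memory can achieve.

A *$k$-sample policy* makes $k$ scalar measurements $w_i(d)=\int_0^{\tau_i}\mu_i\cdot d\,d\tau$, with $\tau_i\in(0,T]$ and $\mu_i$ piecewise constant. It applies the control $u^{w(d)}$, where $w\mapsto u^w$ is locally Lipschitz from $\mathbb R^k$ to $(\mathbb U,\|\cdot\|_1)$. It must be causal: the restriction of $u^w$ to $[0,\tau]$ depends only on those $w_i$ with $\tau_i<\tau$. Its cost is $\sup_dJ(\xi(T;u^{w(d)},d))$. Let $S_k$ be the infimum of these costs.

**Theorem 3.**

*(a) For every $k\ge0$ and $c>S_k$, there is a Reach envelope with $k$ memory states such that $\phi_L=V_L<c$. In particular, $V_k\le S_k$.*

*(b) $\displaystyle\lim_{k\to\infty}V_k=\lim_{k\to\infty}S_k$.*

The lift in (a) has one coordinate for each point of a fine net of possible measurements. That coordinate is a worst-case cost, penalized for departing from the control assigned to that point.

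*Proof of (a).* Take a policy of cost less than $c$. Apply Lemma 1(b) on a fine partition containing all $\tau_i$. This preserves causality, so we may assume that every $u^w$ is piecewise constant and vertex-valued, with cost $c'<c$. Add the memory states $\dot w_i=\mathbf 1_{\{\tau<\tau_i\}}\,\mu_i\cdot d$.

Let $K$ be a Lipschitz constant of $u\mapsto J(\xi(T;u,d))$, uniform in $d$. Let $M$ be a Lipschitz constant of $w\mapsto u^w$ on the compact set $w(\mathbb D)$, and put $\Lambda=K(C_0+1)M$. Choose $\eta>0$ with $c'+\Lambda\eta<c$, and a finite $\eta$-net $\Omega\subset w(\mathbb D)$. For $\omega\in\Omega$, define

$$\psi_\omega(\tau,x,w)=\sup_{u,d}\Big\{J(\xi(T))-\Lambda|w(T)-\omega|+K\int_\tau^T\big[\pi_{u^\omega}(u^{w(T)})-\pi_{u^\omega}(u)\big]\Big\}. \tag{8}$$

Here the extended system starts from $(x,w)$ at time $\tau$, and $\pi_{u^\omega}(u)$ is evaluated pointwise in time. By (G1), $\psi_\omega$ is locally Lipschitz. Set

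$$\Psi=(\psi_\omega)_{\omega\in\Omega},\qquad \hat J(z)=\max_\omega z_\omega+\Lambda\eta.$$

Since $\psi_\omega(T,y,w)=J(y)-\Lambda|w-\omega|$, we have $\hat J\circ\Psi\ge J$ at all endpoints.

*The linear model.* Consider a true trajectory, and let $v=u^{w(T)}$ be the control that the policy would have chosen. By causality, $v$ on $[0,\tau']$ is unaffected by any change of the inputs after $\tau'$. Restrict the supremum in (8) to inputs that follow the given ones on $[\tau,\tau']$. Along the trajectory, this gives

$$\psi_\omega\big|_{\tau'}-\psi_\omega\big|_{\tau}\le K\int_\tau^{\tau'}\big[\pi_{u^\omega}(u)-\pi_{u^\omega}(v)\big].$$

Let $B(\tau)$ be the piecewise constant matrix with rows $K\nabla\pi_{u^\omega(\tau)}$. Then $\dot z\le B(u-v)$ componentwise, and $\dot z$ is uniformly bounded. For a large constant $C$, (3) therefore holds with

$$A=0,\qquad \mathcal E(\tau)=-B(\tau)\mathcal U+[-C,0]^\Omega.$$

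*The initial value.* By Lemma 1(a) and the triangle inequality,

$$\int_0^T\big[\pi_{u^\omega}(u^w)-\pi_{u^\omega}(u)\big]\le(C_0+1)\|u^w-u^\omega\|_1-\|u-u^w\|_1.$$

The choices of $\Lambda$ and $K$ now give

$$\psi_\omega(0,x_0,0)\le\sup_{u,d}\big\{J(\xi(T;u,d))-K\|u-u^{w(d)}\|_1\big\}\le c'.$$

Hence $\hat J(z_0)<c$.

*The linear game.* Given a strategy $\mathfrak e$, select $v(\tau)\in\mathcal U$, as a measurable function of $(\tau,\mathfrak e[u](\tau))$, so that $\mathfrak e[u]\le-Bv$. Let $u$ be constant on $[0,h]$, and let $u(\tau)=v(\tau-h)$ afterwards. Non-anticipation makes this a step-by-step definition. Because $B$ is piecewise constant,

$$z(T)\le z_0+\int_0^TB(u-v)=z_0+O(h).$$

The function $\hat J$ is monotone, so letting $h\to0$ gives $V_L\le\hat J(z_0)$.

Finally, $\hat J^\star$ is finite only on the probability simplex, where the integrand in the Hopf formula vanishes. Thus $\phi_L=\hat J(z_0)$, and (4) gives $\phi_L=V_L<c$. ∎

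*Proof of (b).* By (a), it suffices to show that $\inf_kS_k\le c$ whenever some envelope with memory has $V_L<c$. Apply the feedback of Lemma 2 to the true extended system, evaluating $\kappa_j$ at the lifted state at time $t_j$. Call the resulting control $u[d]$. The lifted states satisfy (6), so $J(\xi(T;u[d],d))<c$ for all $d$. By induction on $j$, the map $d\mapsto u[d]$ is $L^1$-Lipschitz, and $u[d]$ on $[0,t_{j+1}]$ depends only on $d$ on $[0,t_j]$.

Refine the partition, and let $w(d)$ list the components of the mean of $d$ on each new cell. For arbitrary $w$, let $d^w$ be the piecewise constant signal with these values, projected onto $\mathcal D$. Then $u^w=u[d^w]$ is a sample policy. As the mesh tends to zero, the primitive of $d-d^{w(d)}$ tends to zero uniformly in $d$. By (G2), the cost of this policy is at most $c+o(1)$. ∎

Together, Thms. 2 and 3 show that no finite memory suffices when the controller must cancel the disturbance exactly.

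**Corollary 1** (Matched disturbances). *Suppose that the inputs enter (1) only through $u+d$, and that $\mathcal D=-\mathcal D\ne\{0\}$. Suppose that $J(\xi(T))$ has a unique minimizer $v^*$ among net inputs with values in $\mathcal U+\mathcal D$, and that $v^*(\tau)+\mathcal D\subset\mathcal U$ a.e. Then $V_k>V$ for every $k$, while $V_k\to V$.*

*Proof.* Let $J_*$ be the minimum, so that $V\ge J_*$. On a uniform partition, use the policy that subtracts from $v^*$ the mean of $d$ over the preceding cell. By (G2), its cost tends to $J_*$ with the mesh. Thm. 3 gives $V=\lim V_k=J_*$.

Suppose that $V_k=J_*$, and fix a nonzero $e\in\mathcal D$. For $s\in\mathbb S^{n+k}$, cut $[0,T]$ into consecutive intervals of lengths $T|s_i|$, and let $d_s=\operatorname{sign}(s_i)e$ on the $i$-th. Apply Thm. 2, let $c\downarrow J_*$, and pass to a subsequence using (G2). We obtain $s$ and $u$ such that $u+d_s$ and $u-d_s$ are both minimizers. This contradicts uniqueness. ∎

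**Remark 2** (Unlimited memory may not suffice). Continuous strategies can be weaker than discontinuous ones [14]. For example, let $|u|,|d|\le1$, $x_0=0$ and $J=x_2$. Take $\dot x_1=2d$ on $[0,1]$, $\dot x_1=u$ on $[1,2]$, and $\dot x_2=-|x_1|$ on $[2,3]$, with all other rates zero. Then $V=-1$. Under any sample policy, $x_1(2)$ is continuous in $d$, positive for $d\equiv1$ and negative for $d\equiv-1$, so it vanishes for some $d$. Hence $S_k=0$ for all $k$, and Thm. 3 gives $V_k=0$ for all $k$.

## IV. Limits of Avoid Envelopes

The Avoid game has two different limits, according to how the linear game is solved. The first is the *open-loop value*

$$V_o^-=\max_{u\in\mathbb U}\min_{d\in\mathbb D}J(\xi(T;u,d)).$$

For the second, let $F\subset\mathbb U$ be finite. A *response on $F$* is a family $(d_u)_{u\in F}$ in $\mathbb D$ such that $d_u=d_{u'}$ on $[0,\tau]$ whenever $u=u'$ on $[0,\tau]$. The *blind value* is

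$$V_b^-=\sup_{F,\nu}\ \min_{(d_u)}\ \sum_{u\in F}\nu(u)\,J(\xi(T;u,d_u)), \tag{9}$$

where $\nu$ ranges over probability vectors on $F$. In this game the controller draws its whole signal at random and observes nothing, while the adversary watches the signal unfold.

**Theorem 4.** *With suprema taken over all Avoid envelopes, with or without memory,*

$$\text{(a)}\quad\sup_L\phi_L^-=V_o^-,\qquad\qquad\text{(b)}\quad\sup_LV_L^-=V_b^-.$$

*Both suprema are approached by envelopes without memory whose error sets are boxes. In (a), one may take $N=1$.*

Memory changes neither $V_o^-$ nor $V_b^-$, so it needs no separate treatment. We prove the two upper bounds first and then construct the envelopes.

*Proof. Upper bound in (a).* For fixed $u$, every disturbance induces an admissible error, and $\hat J\circ\Psi\le J$ at the endpoint. The bound follows from (4).

*Upper bound in (b).* Let $c<V_L^-$. The space $\mathbb E^{\mathbb U}$ is compact in the product of the weak topologies. For finite $F$, let $\mathcal C_F$ be the set of maps that restrict to an error response on $F$ and give $\hat J(z(T))\le c$ for every $u\in F$. These sets are closed and decrease as $F$ grows. If all were nonempty, their intersection would contain a non-anticipative strategy, giving $V_L^-\le c$. So some $\mathcal C_F$ is empty.

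For this $F$, consider the vectors in $\mathbb R^F$ that dominate the cost vector of some error response. They form a convex set, because responses form a convex set and the costs are convex. This set is disjoint from $(-\infty,c]^F$. Separation gives a probability vector $\nu$ under which every error response has expected cost at least $c$. Every disturbance response induces an error response, so $V_b^-\ge c$.

*Construction for (a).* Fix $\eta>0$. By Lemma 1(b), there is a piecewise constant, vertex-valued control $v$ with $\min_dJ(\xi(T;v,d))\ge V_o^--\eta$. Let $\psi(\tau,x)$ be the least terminal cost that the disturbance can produce from $(\tau,x)$ against $v$.

The function $\psi$ is locally Lipschitz, and it is nondecreasing along every trajectory with control $v$. Compare a trajectory with inputs $(u,d)$ on $[\tau,\tau']$ to the one that starts at the same point with inputs $(v,d)$. Their endpoints differ by $O(\int_\tau^{\tau'}|u-v|)$. So, for a constant $K$,

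$$\frac{d}{d\tau}\psi(\tau,\xi(\tau))\ge-K|u-v|\ge-K\pi_v(u)\quad\text{a.e.} \tag{10}$$

Thus $\Psi=\psi$ and $\hat J(z)=z$, together with

$$\dot z=-K\pi_v(u)+\varepsilon,\qquad\varepsilon\in[0,C],$$

form an Avoid envelope for large $C$. By (4), $\phi_L^-=\psi(0,x_0)\ge V_o^--\eta$.

*Construction for (b).* Fix $F$ and a positive $\nu$, and let $\lambda$ be the corresponding minimum in (9). Choose a partition $0=t_0<\dots<t_m=T$, with cells $I_j$, that contains the last time of agreement of every pair of signals in $F$. Make it so fine that replacing $u$ by $\Gamma u$ changes every cost by at most $\eta$.

A *node of level $j$* is a class $a$ of signals in $F$ that agree on $[0,t_{j+1}]$. Its children are the nodes $b\subset a$ of level $j+1$, with weights $\nu(b|a)=\nu(b)/\nu(a)$. The nodes of level $m-1$ are the leaves. Let $v_a$ be the common restriction of $\Gamma u$ to $I_j$ for $u\in a$.

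Proceeding backwards in $j$, put $g_a=J$ for a leaf, and otherwise

$$g_a=\sum_b\nu(b|a)\,\psi_b(t_{j+1},\cdot).$$

For $\tau\in I_j$, let $\psi_a(\tau,x)$ be the minimum over $d$ of $g_a(\xi(t_{j+1}))$, starting from $(\tau,x)$ with control $v_a$. Outside $I_j$, freeze $\tau$ at the nearest endpoint of $I_j$. These functions are locally Lipschitz.

Following the minimizing disturbances down the tree from $x_0$ defines signals $d_u$. On $I_j$, the signal $d_u$ depends only on the level-$j$ node of $u$. By the choice of partition, $(d_u)$ is a response on $F$. Therefore

$$\max_{a\text{ of level }0}\psi_a(0,x_0)\ge\sum_u\nu(u)J(\xi(T;\Gamma u,d_u))\ge\lambda-\eta. \tag{11}$$

The lift has a coordinate $z_a=\psi_a$ for each node. As in (10), for a node of level $j$ we may use the model

$$\dot z_a=-K\mathbf 1_{I_j}\pi_{v_a}(u)+\varepsilon_a,\qquad\varepsilon_a\in[0,C]\text{ on }I_j,\quad\varepsilon_a\in[-C,C]\text{ elsewhere}.$$

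For a non-leaf node, put $\Delta_a(z)=z_a-\sum_b\nu(b|a)z_b$. On true trajectories, $\Delta_a$ vanishes at $t_{j+1}$. We add a coordinate $r_a$ that records any violation of this identity by the error player. Its lift is identically zero, and for a small $h>0$ its model is

$$\dot r_a=\mathbf 1_{[t_{j+1},\,t_{j+1}+h]}\big(\Delta_a(z)/h+\varepsilon_a'\big),\qquad|\varepsilon_a'|\le C'.$$

On every solution of the linear model, the coordinates $z_a$ are Lipschitz in time with a constant independent of $h$. This has two consequences. First, $\Delta_a=O(h)$ on the window along true trajectories, so (3) holds for some $C'$ independent of $h$. Second, every solution of the linear model satisfies

$$|r_a(T)-\Delta_a(z(t_{j+1}))|\le C''h, \tag{12}$$

with $C''$ independent of $h$. Let

$$\hat J=\max_{a\text{ a leaf}}z_a+\sum_{a\text{ not a leaf}}|r_a|.$$

This function is convex and equals $J$ at true endpoints, so we have an Avoid envelope with box errors.

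Fix a strategy $\mathfrak e$. The controller starts at a level-$0$ node $a_0$ with the largest $z_a(0)$ and plays $v_{a_j}$ on $I_j$. At time $t_{j+1}$ it moves to a child $a_{j+1}$ with the largest current coordinate. Non-anticipation makes this well defined. The coordinate $z_{a_j}$ does not decrease on $I_j$, and (12) gives

$$z_{a_{j+1}}(t_{j+1})\ge z_{a_j}(t_{j+1})-|r_{a_j}(T)|-C''h.$$

Summing and using (11), the terminal cost is at least $\lambda-\eta-mC''h$. Let $h\to0$, then let $\eta\to0$, and take the supremum over $(F,\nu)$. ∎

If only the safe set matters, we may use the cost $J_+=\max(J,0)$, which has the same target.

**Corollary 2** (Certified safe states). *Some Avoid envelope for $J_+$ has $V_L^->0$ if and only if $V^->0$. Some Avoid envelope for $J_+$ has $\phi_L^->0$ if and only if $V_o^->0$.*

*Proof.* Replacing $J$ by $J_+$ replaces $V^-$ and $V_o^-$ by their positive parts. The second statement is therefore Thm. 4(a), and the "only if" in the first follows from conservativeness.

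Let $V^->c>0$. By (G2), the compactness argument in the upper bound for (b) applies to the true game. It gives a finite $F$ on which every response has $J>c$ for at least one $u$. With $\nu$ uniform, the blind value for $J_+$ is at least $c/|F|>0$. Apply Thm. 4(b). ∎

In the Avoid game, then, a suitable lifted linear game certifies any given safe state. The Hopf formula certifies only states from which a single open-loop control is safe, whatever the lift.

## V. Certified Range of a Dubins Car

We return to the running example, where the lower and upper bounds of Sec. III agree up to absolute constants.

**Theorem 5.** *Consider (2) with $0<\gamma\le\frac12$, and let $k\ge0$.*

*(a) For any cost $J$ and horizon $T$, if a Reach envelope with $k$ memory states has $V_L<0$, then the target contains a state with $|P|\le2(k+4)/\gamma$.*

*(b) Let $J=\rho-P_1$ with $\rho<(1-\pi\gamma/2)(k+1)/\gamma$, and let $T=(k+1)\pi/(2\gamma)$. Then some Reach envelope with $k$ memory states has $\phi_L=V_L<0$.*

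*(c) For $J=\rho-P_1$ and all $\rho$ and $T$, we have $V=\rho-T$ and*

$$\frac T7\min\Big\{1,\Big(\frac{\gamma T}{2k+8}\Big)^2\Big\}\ \le\ V_k-V\ \le\ \frac T2\min\Big\{4,\Big(\frac{\gamma T}{k+1}\Big)^2\Big\}. \tag{13}$$

For the lower bounds, we choose antipodal disturbances that turn two copies of the car toward opposite headings. Once the headings are opposite, the midpoint of the two cars stays still under any common control.

*Proof. Lower bounds.* For $s\in\mathbb S^{k+3}$, cut $[0,T]$ into $k+4$ consecutive intervals of lengths $T|s_i|$. On the $i$-th interval $[a,b]$, set

$$\beta_s(\tau)=\operatorname{sign}(s_i)\min\{\pi/2,\ \gamma(\tau-a),\ \gamma(b-\tau)\},\qquad d_s=\dot\beta_s.$$

Then $|d_s|\le\gamma$ and $d_{-s}=-d_s$. The breakpoints vary continuously with $s$, and a sign changes only when its interval has length zero. So $s\mapsto d_s$ is $L^1$-continuous.

Let $c>V_L$, and take $s$, $u$ and $y$ from Thm. 2. With $\alpha(\tau)=\int_0^\tau u$, the two headings are $\alpha\pm\beta_s$. The common final position is the average of the two final positions, so

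$$P(T)=\int_0^T\cos\beta_s\,(\cos\alpha,\sin\alpha)\,d\tau.$$

Let $\sigma(t)=\sin(\min\{t,\pi/2\})$, which is concave on $[0,\infty)$. Since $\cos\beta_s\ge0$, Jensen's inequality gives

$$|P(T)|\le\int_0^T\cos\beta_s=\frac2\gamma\sum_{i=1}^{k+4}\sigma\Big(\frac{\gamma T|s_i|}{2}\Big)\le\frac{2(k+4)}{\gamma}\,\sigma(t),\qquad t=\frac{\gamma T}{2k+8}. \tag{14}$$

Taking $c=0$ proves (a).

For $J=\rho-P_1$, (14) gives $V_k\ge\rho-T\sigma(t)/t$. For $t\le1$, we have

$$1-\sigma(t)/t\ge t^2/6-t^4/120\ge t^2/7.$$

The left side is nondecreasing in $t$ by concavity. Hence $V_k-(\rho-T)\ge\frac T7\min\{1,t^2\}$.

*Upper bounds.* Let $h=T/(k+1)$ and $w_i=\int_{(i-1)h}^{ih}d$ for $1\le i\le k$. Use $u=0$ on $[0,h]$. On $[ih,(i+1)h]$, use $u=-\operatorname{sign}(w_i)$ for the first $\min\{|w_i|,h\}$ units of time, and then $u=0$. This is a $k$-sample policy.

Since $|w_i|\le\gamma h<h$, each correction is completed within its cell, and $\theta(ih)=w_i$ by induction. On every cell, including the first,

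$$|\theta(ih+t)|\le\max\{\gamma h-t,0\}+\gamma t\le\gamma h,\qquad0\le t\le h. \tag{15}$$

Thus $1-\cos\theta\le\min\{2,(\gamma h)^2/2\}$, and Thm. 3(a) gives

$$V_k\le\rho-T+\tfrac T2\min\{4,(\gamma h)^2\}.$$

The unit speed gives $V\ge\rho-T$. Letting $k\to\infty$ shows that $V=\rho-T$, which completes (c).

In (b) we have $\gamma h=\pi/2$. By (15), $\cos\theta\ge0$ throughout, and $\cos\theta(ih+t)\ge\cos\gamma t$ for $t\ge\gamma h$. Each cell therefore increases $P_1$ by at least

$$\int_{\gamma h}^h\cos\gamma t\,dt\ge\frac1\gamma-\frac\pi2.$$

So $S_k<0$, and Thm. 3(a) applies. ∎

For comparison, take $\gamma=\frac12$ and the Taylor envelope of [1] about the straight trajectory, with the time-varying forward error bound. It models $\dot P_1=1+\varepsilon$ with $|\varepsilon|\le\frac12(3\tau/2)^2$, and so it loses $3T^3/8$ in value. By (13), every lift without memory loses at least $T^3/1792$ for $T\le16$. The Taylor envelope thus already has the optimal short-time order. Over long horizons, every lift without memory certifies a distance of at most $16$, while the true range is $T$.

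The same car also separates the notions in Sec. IV.

**Corollary 3** (Avoiding a half-plane). *Consider (2) with $J=P_1-\rho$ and $1/\gamma\le\rho<T$. Then $V^-=T-\rho>0$, and some Avoid envelope for $J_+$ has $V_L^->0$. No Avoid envelope for $J$ or $J_+$ has $\phi_L^->0$, whatever its dimension and memory.*

*Proof.* The policy above can be played cell by cell against any non-anticipative strategy. Letting $k\to\infty$ in (15) gives $V^-=T-\rho$.

Let $\beta=\min\{\gamma\tau,\pi/2\}$. For any $u$, the two disturbances $\pm\dot\beta$ give values of $P_1(T)$ whose average is at most $\int_0^T\cos\beta\le1/\gamma$. So $V_o^-\le0$. Apply Thm. 4(a) and Cor. 2. ∎

## VI. Conclusion

Linear envelopes with antagonistic error have limits that no lift removes. In Reach games, a certificate forces a single open-loop control to serve two antipodal disturbances. For the Dubins car this bounds the certified range, which grows linearly with the number of memory states. In Avoid games, a lifted linear game can certify any safe state, while its Hopf value is confined to open-loop safety.

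These limits concern one convex linear game whose additive error bound is independent of the state and valid for all inputs. They do not apply to state-dependent error bounds, to a feedback substitution made before linearizing, or to switching between models online. For example, the model $\dot P_1=1+\varepsilon$, $\dot\theta=u+d$ with $|\varepsilon|\le\theta^2/2$ has the true value in Thm. 5(c), by (15).

We have not found a formula for $V_k$ at fixed $k$. Our bounds on the Dubins range differ by a factor that tends to two as $k\to\infty$ and $\gamma\to0$.
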